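# Partitioned Quasi-Newton Methods with Line Search Can Converge to Infeasible Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The updates of Coleman and Fenyes satisfy a quasi-Newton equation and keep the null-space block positive definite, even where the curvature is negative. We show that these two properties can force a line-search SQP method to fail. The failure occurs for problems with one constraint, near any regular infeasible point at which the reduced Hessian is negative definite and the constraint violation has positive tangential curvature. We assume a nearly tangential first direction, a large initial penalty parameter, a line search that does not cross higher merit values, and a penalty rule that guarantees descent in a standard quantitative sense. If the quasi-Newton equation is posed in the basis at the new point, every update with the two properties then fails under strong Wolfe steps. In the basis at the old point, every such update with a bounded null-space block fails; in two variables this includes both Coleman–Fenyes updates.

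For a linear objective on the unit circle we also remove the assumption on the penalty rule. Both updates fail, from an open set of initial points and matrices, under every step rule that never worsens objective and feasibility together. With the lower-half update and strong Wolfe steps, the semi-global algorithm of Coleman and Fenyes fails from its standard initial matrix, for an open set of starting points and every sufficiently large initial penalty parameter.

**Key Words.** constrained optimization, quasi-Newton method, sequential quadratic programming, negative curvature, line search, counterexample.

**Subject Classification.** 65K05, 90C53, 90C55.

## 1. The Equality Problem with One Constraint

In this paper we study the behavior, away from the solution, of quasi-Newton methods for

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0, \tag{NEP}$$

where $f,c:R^n\to R$ are twice continuously differentiable and $n\ge2$. Coleman and Fenyes (1988) derived two updates for such problems, the Lower-Half Update (LHU) and the Partitioned BFGS Update (PBU). Neither needs a curvature condition when the step has both a range-space and a null-space component, since negative curvature can be absorbed by the off-diagonal block. We ask whether this global applicability can be strengthened to global convergence, for these updates or for any others with the same properties.

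Where $\nabla c\ne0$, put $R=\|\nabla c\|$ and $Y=\nabla c/R$. Let the columns of $Z$ be an orthonormal basis of the null space of $Y^T$, continuous in the region considered. With $L=f-\lambda c$, define

$$\lambda(x)=Y^T\nabla f/R,\qquad g=Z^T\nabla f,\qquad \rho=c/R,\qquad h=-g/\rho .$$

Thus $\lambda(x)$ is the least squares multiplier. All our iterates will be infeasible, so $h$ is defined. Norms are Euclidean unless marked. We omit the iteration index $k$ and write $+$ for $k+1$.

### 1.1. The Iteration

Write $T$, $C$ and $B$ for the blocks $B_{YY}$, $B_{ZY}$ and $B_{ZZ}$ of the approximate Hessian. The SQP direction $d=-\rho Y-ZB^{-1}(g-\rho C)$ takes the form

$$d=\rho\,(Zv-Y),\qquad Bv=C+h. \tag{1.1}$$

We call $v$ the *slope*. A large slope means a nearly tangential direction. The new point is $x_+=x+s$, where $s=\tau d$ and $\tau>0$. Let

$$y=\nabla L(x_+,\hat\lambda)-\nabla L(x,\hat\lambda),$$

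where $\hat\lambda$ is either $\lambda(x)$ or $\lambda(x_+)$. An update is *admissible* if

$$C_+\,\hat Y^Ts+B_+\hat Z^Ts=\hat Z^Ty,\qquad B_+\ \text{symmetric positive definite}. \tag{1.2}$$

Here $(\hat Y,\hat Z)$ is either the *old basis*, at $x$, or the *new basis*, at $x_+$. Coleman and Fenyes use the old basis. We require no least change property, and the update may depend on the entire history.

The merit function is $L_a=f-\lambda c+\tfrac12\sigma c^2$, with $\lambda=\lambda(x)$ held fixed during the search. From (1.1),

$$-\nabla L_a^Td=\rho^2(h^Tv+\sigma R^2). \tag{1.3}$$

We use two line-search conditions, the second being the strong Wolfe curvature condition with a fixed $\eta\in[0,1)$:

$$L_a(x+\tau'd)\le L_a(x)\quad\text{for }0\le\tau'\le\tau, \tag{L1}$$

$$|\nabla L_a(x_+)^Td|\le\eta\,|\nabla L_a(x)^Td|. \tag{L2}$$

In Section 3 the penalty parameter satisfies one of two rules:

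$$\sigma R^2\xi^2+z^T(C\xi+Bz)\ge0\quad\text{for all }\xi\in R,\ z\in R^{n-1}; \tag{P1}$$

$$n=2\quad\text{and}\quad-\nabla L_a^Td\ge\theta\,(Z^Td)^TB(Z^Td),\quad\text{with fixed }\theta>0. \tag{P2}$$

Rule (P1) says that $\sigma\ge C^TB^{-1}C/(4R^2)$. This is the threshold supplied by the proof of the descent theorem of Coleman and Fenyes (their Theorem 2.2). Rule (P2) is a sufficient descent test. Sections 4 and 5 use neither rule.

## 2. Current Results on Convergence and Failure

Coleman and Fenyes (1988) prove that the LHU and PBU are admissible whenever $Y^Ts\ne0$ and $Z^Ts\ne0$ (their Theorems 3.1 and 3.4). They give no convergence theorem, and point out that changes in the multipliers prevent a global guarantee for their semi-global algorithm. Gurwitz (1994) and Wagner and Todd (2000) obtain local superlinear results for related updates of $[\,C\ B\,]$.

Tapia (1988) and Byrd, Tapia and Zhang (1992) keep a full matrix positive definite by adding a multiple of $\nabla c(x_+)\nabla c(x_+)^Ts$ to $y$. Multiplication by $Z_+^T$ removes the added term. With least squares multipliers, and without safeguards that alter the equation, these updates are therefore admissible in the new basis.

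Global results rest on other devices. Han (1977) assumes bounded, uniformly positive definite matrices. Byrd and Nocedal (1991) assume positive reduced curvature and use an update criterion. Gilbert (1991) searches along a path to obtain positive curvature. Biegler, Nocedal and Schmid (1995) damp the cross term. Powell (1978) gives up the quasi-Newton equation when the curvature is unfavorable.

On the negative side, Dai (2002), Mascarenhas (2004), Diao (2026) and Liu et al. (2026) give unconstrained counterexamples for BFGS-type methods and for DFP. In these, an objective is built around a prescribed nonconvergent trajectory. The work closest in spirit to ours is that of Wächter and Biegler (2000), who defeat a whole class of interior methods by a geometric restriction on the steps. Section 4 follows that idea. Byrd, Marazzi and Nocedal (2004) analyze the convergence of Newton iterations to nonstationary points, caused by singularity or by bounds.

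Our examples have no bounds, and the constraint gradient stays away from zero along the iterates. The main example is a linear objective on a sphere, and failure occurs on open sets of starting points. To our knowledge, it has not been shown before that (1.2) can itself force nonconvergence.

## 3. Failure of Admissible Updates under Negative Curvature

### 3.1. The Slope Recurrence

Suppose $\hat Y^Ts\ne0$, and define

$$\hat v=-\frac{\hat Z^Ts}{\hat Y^Ts},\qquad q=\frac{\hat Z^Ty}{\hat Y^Ts}.$$

In the old basis $\hat v=v$. Dividing (1.2) by $\hat Y^Ts$ and using (1.1) at $x_+$ gives

$$C_+=B_+\hat v+q,\qquad B_+(v_+-\hat v)=q+h_+. \tag{3.1}$$

Under negative curvature and for a large slope, $q$ makes an acute angle with $\hat v$. No positive definite $B_+$ can then reduce the slope appreciably. We now make this precise.

Call $\bar x$ a *trap point* if $c(\bar x)\ne0$, $\nabla c(\bar x)\ne0$, and both matrices

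$$N=-Z^T\nabla^2L(\bar x,\lambda(\bar x))Z,\qquad c(\bar x)\,Z^T\nabla^2c(\bar x)Z$$

are positive definite, where $Z=Z(\bar x)$. Trap points form an open set. None is stationary for (NEP) or for the infeasibility $c^2$.

Fix a trap point. Let $\mu$ be the least eigenvalue of $N$, and let $\|z\|_N^2=z^TNz$. In this section $w=1/\|v\|_N$ and $\hat w=1/\|\hat v\|_N$. We consider iterations that start with

$$\|x-\bar x\|\le\varepsilon,\qquad w\le\varepsilon,\qquad 1/\sigma\le\varepsilon. \tag{3.2}$$

The symbols $O$ and $o$ refer to $\varepsilon\to0$. They are uniform over all such iterations and all admissible updates.

**Lemma 3.1**

*Assume (3.2), with $\varepsilon$ small, and (L1). Then $\|s\|=O(w+1/\sigma)$.*

*Suppose also that an admissible update is made, and that (L2) holds if the new basis is used. Then $\hat Y^Ts\neq0$ and:*

1. *$\hat w=w$ in the old basis, and $\hat w\le(\eta+o(1))w+O(1/\sigma)$ in the new basis;*
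2. *$q=N\hat v+o(\|\hat v\|)$;*
3. *$w_+\le(1+o(1))\,(1+\mu/\|B_+\|)^{-1}\hat w$;*
4. *if (P1) or (P2) holds at $x_+$, then $1/\sigma_+=O(\hat w^2)$.*

**Proof:**

Let $e=d/\|d\|$ and $\psi(\ell)=L_a(x+\ell e)$. By (1.1), $|Y^Te|=O(w)$. Evaluating all functions at $x+\ell e$, we have

$$\psi'=\nabla L^Te+\sigma cR\,Y^Te,\qquad \psi''=e^T\nabla^2L\,e+\sigma(\nabla c^Te)^2+\sigma c\,e^T\nabla^2c\,e. \tag{3.3}$$

The unit vector $e$ is within $o(1)$ of the null space at $\bar x$. Hence there are fixed positive $\kappa,\ell_0,K$ such that $\psi''\ge\kappa\sigma$ on $[0,\ell_0]$ and $|\psi'(0)|\le K(1+\sigma w)$. At $\ell=3K(w+1/\sigma)/\kappa<\ell_0$ we get $\psi(\ell)>\psi(0)$. By (L1), $\|s\|$ is smaller than this $\ell$.

It follows that $y=Hs$ with $H=\nabla^2L(\bar x,\lambda(\bar x))+o(1)$. If $\hat Y^Ts=0$, then $s=\hat Zz$ with $z\neq0$, and (1.2) gives $z^TB_+z=z^T\hat Z^TH\hat Zz<0$. This is impossible.

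For part 1 in the new basis, (L2) and (3.3) give

$$|Y_+^Te|\le(\eta+o(1))\,|Y^Te|+O(1/\sigma).$$

Now $w=|Y^Te|/\|Z^Te\|_N$ and $\hat w=|Y_+^Te|/\|Z_+^Te\|_N$. The denominators are bounded away from zero and differ by $o(1)$. This proves part 1, and shows that $\hat w=O(\varepsilon)$ in either basis.

Since $s=(\hat Y^Ts)(\hat Y-\hat Z\hat v)$, we have $q=\hat Z^TH\hat Y-\hat Z^TH\hat Z\hat v$. This gives part 2.

Put $p=q+h_+$. Since $h$ is bounded near $\bar x$, also $p=N\hat v+o(\|\hat v\|)$. By (3.1),

$$p^Tv_+=p^T\hat v+p^TB_+^{-1}p\ge(1-o(1))\,(1+\mu/\|B_+\|)\,\|\hat v\|_N^2 .$$

The Cauchy–Schwarz inequality gives $p^Tv_+\le(1+o(1))\|\hat v\|_N\|v_+\|_N$. Part 3 follows.

Under (P1), take $(\xi,z)=(-1,\hat v)$. Then (3.1) yields

$$\sigma_+R_+^2\ge\hat v^Tq=(1+o(1))\|\hat v\|_N^2 .$$

Under (P2) all quantities are scalars, and $p$ has the sign of $\hat v$. So (3.1) gives $|v_+|\ge|\hat v|$ and $B_+|v_+|\ge|p|$. By (1.3),

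$$\sigma_+R_+^2\ge\theta B_+v_+^2-h_+v_+\ge|v_+|\,(\theta|p|-|h_+|)\ge\tfrac12\theta N\hat v^2 .$$

This proves part 4. ■

**Theorem 3.2**

*Let $\bar x$ be a trap point, and fix $\beta>0$, $\theta>0$ and $\eta\in[0,1)$. There are a neighborhood $U$ of $\bar x$ and constants $K$, $V$ and $\gamma\in(0,1)$ with the following property.*

*Consider any run with $x_0\in U$, $\|v_0\|\ge V$ and $\sigma_0\ge V$. Suppose that its steps satisfy (L1), that (P1) or (P2) holds for each $k\ge1$, and that either*

*(a) all updates are admissible in the new basis and all steps satisfy (L2), or*

*(b) all updates are admissible in the old basis and $\|B_k\|\le\beta$ for $k\ge1$.*

*Then, throughout the run,*

$$\|x_{k+1}-x_k\|\le K\left(\frac1{\|v_0\|}+\frac1{\sigma_0}\right)\gamma^k,\qquad |c(x_k)|\ge\tfrac12|c(\bar x)| .$$

*Every infinite run of this kind converges to a trap point.*

**Proof:**

Fix $\eta'\in(\eta,1)$. By part 1 of Lemma 3.1 there is $K_1\ge1$ such that, with $u=w+K_1/\sigma$, we have $\hat w\le\eta'u$ in case (a). Parts 3 and 4 give

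$$u_+\le(\eta'+o(1))\,u\ \ \text{in case (a)},\qquad u_+\le\left((1+\mu/\beta)^{-1}+o(1)\right)u\ \ \text{in case (b)}.$$

Fix $\varepsilon$ so small that (3.2) implies $u_+\le\gamma u$ and $\|s\|\le K_2u$, with constants $\gamma<1$ and $K_2$. Require also that the closed $\varepsilon$-ball about $\bar x$ consist of trap points with $|c|\ge\frac12|c(\bar x)|$.

Let $U$ be the ball of radius $\varepsilon/2$. Choose $V$ so that $u_0\le\varepsilon$ and $K_2u_0/(1-\gamma)\le\varepsilon/2$. By induction, (3.2) holds at every iteration and $u_k\le\gamma^ku_0$. The conclusions follow. ■

Case (a) restricts neither the size nor the conditioning of the matrices. A run can terminate if $Y_+^Ts=0$, for then no admissible update exists. Near $\bar x$ this happens at no more than one point of each search line, since $c$ has a nonzero second derivative along that line.

### 3.2. The LHU and PBU in Two Variables

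We next show that the bound in case (b) is automatic for both updates when $n=2$. Use the old basis, and define

$$\chi=\frac{Y^Ty}{Y^Ts},\qquad J_Y=\chi-T+Cv,\qquad J_Z=v\,(q+Bv-C).$$

Substitute $Z^Ts=-v\,Y^Ts$ into the cubics (3.12) and (3.27) of Coleman and Fenyes. Both updates become $B_+=\alpha^2B$, where $\alpha$ is a real root of

$$\alpha^3-\alpha+\nu\left((1+\Pi)\alpha-1\right)=0, \tag{3.4}$$

with

$$\nu=\frac1{Bv^2},\qquad \Pi=J_Z \tag{LHU}$$

or

$$\nu=\frac1{Bv^2(2+v^2)},\qquad \Pi=2J_Z+v^2(J_Y+J_Z). \tag{PBU}$$

The block $C_+$ is then determined by (3.1). The PBU also satisfies the upper half of the quasi-Newton equation, so that $T_+=\chi+C_+v$. Consequently, for $k\ge1$,

$$J_Z=v_k(q_k+h_k),\qquad\text{and for the PBU}\quad J_Y=\chi_k-\chi_{k-1}+C_k(v_k-v_{k-1}). \tag{3.5}$$

The first formula also holds at $k=0$, unless $B_0$ is rescaled between the first step and the first update. Coleman and Fenyes use such an initial scaling. They also skip an update when an estimate of the condition number of $B_+$ is large. For $n=2$ that estimate equals one, so nothing is skipped.

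**Lemma 3.3**

*Let $n=2$ and $v\neq0$. If $J_Z>0$, the LHU gives $B_+<B$. If also $J_Y+J_Z>0$, so does the PBU. This holds for every choice of real root.*

**Proof:**

By Descartes' rule, (3.4) has exactly one positive root. The roots sum to zero, so any negative root has smaller modulus. The cubic equals $-\nu<0$ at $0$ and $\nu\Pi>0$ at $1$. Hence every real root has modulus below one. ■

**Corollary 3.4**

*Let $n=2$ and $C_0=0$. Suppose that the values of $B_0$ and $|T_0|$ entering the first update, after any initial scaling, are at most $\beta$. Then, for suitable $U$ and $V$, Theorem 3.2(b) holds for the LHU and the PBU with no assumption on the later matrices.*

**Proof:**

We verify $B_{k+1}<B_k$ within the induction of Theorem 3.2, decreasing $\varepsilon$ if necessary. By part 2 of Lemma 3.1, $J_Z\ge\frac12Nv_k^2$. At $k=0$ this uses $J_Z=vq+Bv^2\ge vq$. Also $\chi_k=O(|v_k|)$, so $J_Y=O(|v_0|)$ at $k=0$.

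For $k\ge1$, (3.1) shows that both $C_k$ and $v_k-v_{k-1}$ have the sign of $v_{k-1}$. Thus (3.5) gives $J_Y\ge-O(|v_k|)$. In every case $J_Y+J_Z>0$, and Lemma 3.3 applies. ■

### 3.3. A Linear Objective on the Sphere

Let $x^{(1)}$ denote the first coordinate of $x$, and consider

$$\min_x\ x^{(1)}\quad\text{subject to}\quad\tfrac12(\|x\|^2-1)=0. \tag{S}$$

The solution is unique and satisfies the second order sufficiency condition. Here $\lambda(x)=x^{(1)}/\|x\|^2$, $\nabla^2L=-\lambda I$ and $\nabla^2c=I$. So every exterior point with $x^{(1)}>0$ is a trap point.

Under (3.2), we have $c(x+\ell e)\ge c(x)-\frac12(x^Te)^2=c(x)-o(1)$ for all $\ell$. By (3.3), $\psi$ is convex on the whole line. For (S), therefore, (L1) follows from a simple decrease of $L_a$.

**Corollary 3.5**

*Let $\|\bar x\|>1$ and $0<\bar x^{(1)}<\|\bar x\|$, and fix $\beta\ge1$. Multiply the objective and the constraint of (S) by a sufficiently large $M$. Start near $\bar x$ with the identity matrix and any $\sigma_0\ge1$. Suppose that the steps decrease $L_a$, and that (P1) or (P2) holds for $k\ge1$. Then every infinite run converges to an infeasible point in each of these cases:*

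- *the updates are admissible in the new basis and (L2) holds;*
- *the updates are admissible in the old basis and $\|B_k\|\le\beta M$;*
- *$n=2$ and the update is the LHU or PBU, with or without initial scaling.*

**Proof:**

Divide the matrices by $M$ and multiply the penalty parameters by $M$. This gives a run on (S) with the same iterates, and preserves (1.2) and the line-search and penalty conditions. Its initial slope is $Mh(x_0)$, where $h(\bar x)\ne0$, and its initial penalty parameter is at least $M$. Theorem 3.2 gives the first two cases.

The rescaling preserves the signs of $J_Z$ and $J_Y+J_Z$. The initial scaling of Coleman and Fenyes produces diagonal entries of modulus $M\hat\lambda\le M$. So the proof of Corollary 3.4 gives the third case. ■

## 4. Failure Independent of the Merit Function

In Section 3 the penalty parameters grow without bound, so one might hope that another merit function would avoid the difficulty. We now give an example in which no monotone choice does.

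For the rest of the paper we consider (S) with $n=2$, in the old basis. Put $x=r(\cos\varphi,\sin\varphi)$ and $Z=(-\sin\varphi,\cos\varphi)$. Then

$$R=r,\qquad\lambda=\frac{\cos\varphi}r,\qquad h=\frac{r\sin\varphi}c,\qquad q=\hat\lambda v,\qquad\chi=-\hat\lambda,$$

and (3.1) reads

$$C_+=(B_++\hat\lambda)v,\qquad v_+=v+\frac{\hat\lambda v+h_+}{B_+}. \tag{4.1}$$

From now on $v>0$ and $w=1/v$. The step is $s=\ell(Z-wY)$ for some $\ell>0$, and it advances the angle by $\delta=\varphi_+-\varphi\in(0,\pi)$. Since $r_+\cos\delta=r-w\ell$ and $r_+\sin\delta=\ell$,

$$r_+=\frac r{\cos\delta+w\sin\delta}. \tag{4.2}$$

We ask only that each step satisfy

$$f(x_+)\le f(x)\quad\text{or}\quad|c(x_+)|\le|c(x)|. \tag{4.3}$$

**Theorem 4.1**

*Let $\beta\ge1$, $2.1\le r_0\le3$, $-1\le\varphi_0\le-\frac12$ and $v_0\ge64\beta$. Suppose that the updates are admissible in the old basis, with $B_k\le\beta$ for $k\ge1$. Suppose that each step either satisfies (4.3), or decreases $L_a$ along a descent direction for some $\sigma_k>0$. Then $2\le\|x_k\|\le3$ for all $k$, and the iterates converge.*

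**Proof:**

We show by induction that

$$2\le r_k\le3,\qquad-1\le\varphi_k\le-\tfrac14,\qquad v_k\ge\left(1+\frac1{7\beta}\right)^kv_0 .$$

In this region $\frac16\le\lambda\le\frac12$, $|h|\le\frac43$ and $v|\sin\varphi|>1$. Hence $\nabla f^Td=\rho(v|\sin\varphi|-\cos\varphi)>0$. The objective is linear, so it increases along the entire ray.

It follows that (4.3) forces $r_+\le r$. The same is true of the other step rule. Indeed, by (1.3) descent means $\sigma cr>v|\sin\varphi|$, and $v|\sin\varphi|>1\ge\lambda r$. So $t\mapsto-\lambda t+\frac12\sigma t^2$ is increasing for $t\ge c$, and $L_a$ cannot decrease if $c_+\ge c$.

From $r_+\le r$ and (4.2) we obtain

$$\delta\le2\arctan w\le2w,\qquad r_+\ge r(1+w^2)^{-1/2}\ge r(1-\tfrac12w^2).$$

The induction hypothesis gives $\sum_{j\le k}w_j\le(1+7\beta)/(64\beta)\le\frac18$ and $\frac12\sum_{j\le k}w_j^2\le2^{-10}$. Therefore $\varphi_{k+1}\le-\frac14$ and $r_{k+1}\ge2$.

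Finally, $\hat\lambda v+h_+\ge v/6-4/3\ge v/7$, and (4.1) completes the induction. Both $r_k$ and $\varphi_k$ are monotone and bounded, so they converge. ■

**Corollary 4.2**

*With $\beta=1$, the bound on $B_k$ in Theorem 4.1 holds automatically for the LHU if $B_0\le1$. It holds for the PBU if also $T_0\le C_0v_0+v_0^2/8$. No initial scaling is used here.*

**Proof:**

Within the induction, $J_Z=v(\hat\lambda v+h)\ge v^2/7$. For the PBU, $J_Y\ge-\frac12-v_0^2/8$ at $k=0$. For $k\geq1$, (3.5) gives $J_Y\ge-\frac12$. Lemma 3.3 applies in both cases. ■

For example, the positive definite matrix

$$\begin{bmatrix}T_0&C_0\\C_0&B_0\end{bmatrix}=\begin{bmatrix}5000&70\\70&1\end{bmatrix}$$

meets these conditions at every starting point in Theorem 4.1. So do all nearby symmetric matrices with $B_0<1$. Both updates therefore fail on an open set of initial data.

## 5. Analysis of the Semi-Global Algorithm from the Standard Start

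Theorem 4.1 begins with a large cross term, and Theorem 3.2 relies on the penalty rule. The semi-global algorithm of Coleman and Fenyes starts with $B_0=1$ and $C_0=0$, and raises $\sigma$ only when the line search fails. We show that this algorithm also fails on the circle when it uses the LHU.

We assume that, whenever $d$ is a descent direction, the search returns a step that decreases $L_a$ and satisfies (L2). Such steps exist, since $L_a$ is smooth and coercive. Fix a starting point with

$$1<r_0\le1.01,\qquad\pi/6\le\varphi_0\le\pi/4. \tag{5.1}$$

Then $c_0\le0.01005$ and $w_0=c_0/(r_0\sin\varphi_0)\le2c_0$. Let $\mathcal A$ be the annulus $\frac12c_0\le c\le2c_0$, on which $1<r\le1.02$.

In this section $\sigma$ is large. The constants in $O(\cdot)$, and positive constants all denoted by $\kappa$, depend only on $x_0$ and $\eta$.

### 5.1. One Iteration

Define

$$D=\sin\varphi+\sigma crw,\qquad E=-\lambda-hw.$$

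By (1.3), $d$ is a descent direction exactly when $D>0$. We take the positive root of (3.4), and check after Theorem 5.2 that Coleman and Fenyes's rule selects it. For $k\ge1$, equations (1.1), (3.4) and (4.1) give

$$B_+-B+w^2(1-1/\alpha)=-(\hat\lambda+hw), \tag{5.2}$$

$$C_+=C-w(1-1/\alpha), \tag{5.3}$$

$$w_+-w=-\frac{\hat\lambda+h_+w}{C_++h_+}. \tag{5.4}$$

Here (5.2) is (3.4) multiplied by $B/\alpha$. The other two follow from (5.2) and the identities $B=(C+h)w$ and $B_+=C_+w-\hat\lambda=(C_++h_+)w_+$.

**Lemma 5.1**

*If $x\in\mathcal A$, $0<w\le2c_0$ and $D>0$, then $\delta\le0.051$ and*

$$\frac{\kappa D}\sigma\le\delta\le\frac{2.5\,D}{\sigma cr},\qquad|c_+-c|\le3w^2+O(w/\sigma+\sigma^{-2}),\qquad r_+=r(1-w\delta)+O(\delta^2).$$

**Proof:**

Along $x+\ell(Z-wY)$ the constraint is

$$c(\ell)=c-rw\ell+\tfrac12(1+w^2)\ell^2\ge c-\tfrac12r^2w^2\ge0.95c.$$

The merit function $\psi$ along this line has $\psi'(0)=-D$ and

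$$\psi''(\ell)=(1+w^2)(\sigma c(\ell)-\lambda)+\sigma c'(\ell)^2\ge0.9\,\sigma c.$$

Decrease therefore implies

$$\ell\le2.23\,D/(\sigma c)\le2.28\,w+O(1/\sigma)\le0.05.$$

On this range $\psi''=O(\sigma)$, so (L2) implies $\ell\ge\kappa D/\sigma$. The bounds on $\delta$ follow from $\tan\delta=\ell/(r-w\ell)$. The second estimate follows from $|c_+-c|\le\max\{rw\ell,\frac12(1+w^2)\ell^2\}$, and the third from (4.2). ■

### 5.2. The Complete Run

**Theorem 5.2**

*Apply the semi-global algorithm with the LHU to (S), with $n=2$ and the line search described above. Let $x_0$ satisfy (5.1), and let $B_0=1$ and $C_0=0$, with or without initial scaling. There is $\bar\sigma(x_0,\eta)$ such that, for every initial penalty parameter $\sigma\ge\bar\sigma$:*

1. *every direction is a descent direction, so $\sigma$ never changes;*
2. *$C_k$ converges, and $B_k$ converges to a positive number;*
3. *$x_k$ converges to a point with $c\ge\frac12c_0$ and $\varphi=3\pi/2+O(1/\sigma)$.*

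The solution is at $\varphi=\pi$. Thus the iterates pass close to it and stop about a quarter turn beyond it.

**Proof:**

We divide the run into three stages.

*Stage 1: the cross term grows.* Consider the iterations with $\varphi_k<\pi/3$. We show inductively that $x_k\in\mathcal A$, $B_k\le1$ and $v_k\ge1.4^kv_0$, up to and including the first index $k_1$ with $\varphi_{k_1}\ge\pi/3$.

Here $D\ge\frac12$, so $\delta\ge\kappa/\sigma$, and the stage has $O(\sigma)$ iterations. By Lemma 5.1, the total variation of $c$ is at most

$$\frac{3w_0^2}{1-1.4^{-2}}+O(1/\sigma)\le\tfrac14c_0+O(1/\sigma). \tag{5.5}$$

Thus $x_+\in\mathcal A$. Since $\varphi_+\le1.1$, we have $0.4\le\hat\lambda\le1$ and $h,h_+>0$. The initial scaling, if used, replaces $B_0$ by a multiplier in $[0.4,1]$. In every case $J_Z>0$, so $B$ decreases by Lemma 3.3. Then (4.1) gives $v_+\ge1.4v$, which completes the induction.

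The angle advances by at least $\pi/12>0.26$ in this stage. By Lemma 5.1 it advances by at most

$$2.5\sum_kw_k+O(k_1/\sigma)\le0.18+O(k_1/\sigma).$$

Hence $k_1\ge\kappa\sigma$. Since $C_{k_1}\ge0.4\,v_{k_1-1}$, geometric growth of the slope gives, for large $\sigma$,

$$C_{k_1}\ge3\sigma^{10},\qquad w_{k_1}\le\sigma^{-10}.$$

*Stage 2: the iterates approach the solution ray.* Consider the subsequent iterations with $\pi-\varphi_k>\sigma^{-3}$. We argue inductively over at most $\sigma^2$ of them.

By (5.3), $C$ falls by less than $w<1$ per iteration, so $C\ge2\sigma^{10}$. Thus $v=(C+h)/B$ stays positive. By (5.4), $w$ changes by $O(\sigma^{-10})$ per iteration, so $w=O(\sigma^{-8})$. Consequently $D=\sin\varphi+O(\sigma^{-7})$, and Lemma 5.1 gives

$$\kappa(\pi-\varphi)/\sigma\le\delta\le O\left((\pi-\varphi)/\sigma\right).$$

It also gives $|r_+-r|=O(\delta/\sigma)$. The total change in $r$ is therefore $O(1/\sigma)$, and by (5.5) the iterates stay in $\mathcal A$.

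The angle stays below $\pi$, and the stage ends after $O(\sigma\log\sigma)<\sigma^2$ iterations. At the resulting index $k_2$,

$$0<\pi-\varphi\le\sigma^{-3},\qquad0<D\le2\sigma^{-3},\qquad E\ge\tfrac12,\qquad C\ge2\sigma^{10}.$$

*Stage 3: the iterates climb and stop.* We claim that for all $k\ge k_2$,

$$x\in\mathcal A,\qquad3\le\varphi\le7\pi/4,\qquad w>0,\qquad C\ge\sigma^{10},\qquad0<D\le\sigma^{-2}E. \tag{5.6}$$

This holds at $k_2$. Assume it up to the current iteration. Then

$$\sigma crw=D-\sin\varphi\le1+\sigma^{-2}(1+|h|w),$$

so $w=O(1/\sigma)$ and $E=O(1)$. Lemma 5.1 gives $\delta=O(\sigma^{-3}E)$ and $|r_+-r|=O(\delta/\sigma)$. Summing the last estimate over this stage and using (5.5), we find $x_+\in\mathcal A$.

Both $-(\hat\lambda+hw)$ and $-(\hat\lambda+h_+w)$ equal $E+O(\delta)=E(1+O(\sigma^{-3}))$, and so are positive. The left side of (5.2) has the sign of $\alpha-1$. Hence $\alpha>1$, and $C-w<C_+<C$. With $\Delta w=w_+-w$, (5.4) gives

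$$0<\Delta w=\frac{E(1+O(\sigma^{-3}))}{C_++h_+}=O(\sigma^{-10}E). \tag{5.7}$$

For $\alpha\ge1$ we have $1-1/\alpha\le\frac12(\alpha^2-1)$. So (5.2), (5.3) and (5.7) yield

$$C-C_+\le\frac{B_+-B}{2(C+h)}\le\frac{E(1+O(\sigma^{-3}))}{2(C+h)}\le\Delta w.$$

Thus $C+w$ is nondecreasing in this stage, and $C_+\ge2\sigma^{10}-w_+\ge\sigma^{10}$.

Next,

$$E_+=E+O(\delta+\Delta w)=E(1+O(\sigma^{-3}))>0. \tag{5.8}$$

This says that $\cos\varphi_+<-r_+h_+w_+=O(1/\sigma)$. Since $\varphi_+<2\pi$, we get $\varphi_+\le3\pi/2+O(1/\sigma)\le7\pi/4$.

It remains to bound $D_+$. The derivative of $cr$ with respect to $r$ is $r^2+c$. Using Lemma 5.1 and $\sigma w=O(1)$, we obtain

$$D_+=D-\Lambda\delta+\sigma c_+r_+\Delta w,\qquad\Lambda=\sigma rw^2(r^2+c)-\cos\varphi+O(\delta).$$

From $\sigma crw=D-\sin\varphi$ we have $\sigma r^3w^2=r^2wD/c-rhw$. Therefore

$$\Lambda=rE+\sigma crw^2+r^2wD/c+O(\sigma^{-3}E).$$

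If $\sin\varphi\ge-\frac12$, then $3\le\varphi\le7\pi/6$, and $E\ge\frac12$. Otherwise $\sigma crw\ge\frac12$, and $\sigma crw^2\ge\kappa/\sigma$. In both cases $\kappa/\sigma\le\Lambda\le O(1)$.

The upper bound on $\Lambda$ gives $D_+\ge D(1-O(1/\sigma))>0$. The lower bound, with Lemma 5.1, (5.7) and (5.8), gives

$$D_+\le(1-\kappa\sigma^{-2})D+O(\sigma^{-9}E)\le\sigma^{-2}E\left(1-\kappa\sigma^{-2}+O(\sigma^{-7})\right)\le\sigma^{-2}E_+.$$

This proves (5.6). We have shown that $D>0$ in all three stages, which is assertion 1.

In Stage 3, the sequences $\varphi_k$ and $w_k$ increase and are bounded, $C_k$ decreases and is bounded below, and $r_k$ has bounded variation. All four converge, and $B_k=(C_k+h_k)w_k$ has a positive limit. This is assertion 2.

Since $\Delta w_k\to0$, (5.7) gives $E_k\to0$. So $\cos\varphi=O(1/\sigma)$ at the limit, which together with (5.6) is assertion 3. ■

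We finally check the choice of root. Along this run $\nu=w^2/B\le0.002$. At $k=0$ this follows from $B\ge0.4$. Later $\nu=w/(C+h)$, with $C+h\ge19$.

Write (3.4) as $\alpha^3-(Q-\nu)\alpha-\nu=0$. Three real roots require $4(Q-\nu)^3\ge27\nu^2$, and hence $Q-\nu>10\nu$. In this situation the rule in Section 4.2 of Coleman and Fenyes selects the root whose modulus is nearest to $\sqrt Q$. Every real root satisfies

$$\left|\,|\alpha|-\sqrt Q\,\right|=\frac{\nu\,|1/\alpha-1|}{|\alpha|+\sqrt Q}.$$

A negative root has smaller modulus than the positive root, so it gives a larger numerator and a smaller denominator. The positive root is therefore selected.

## 6. Discussion

The off-diagonal block makes it possible to reconcile the quasi-Newton equation with a positive definite null-space block. The recurrence (3.1) shows the cost. The curvature stored in $C$ returns through the SQP step and keeps the direction nearly tangential, while the curvature of the constraint shortens the steps. Under the hypotheses of Theorem 3.2(a), no change of norm, root or update formula can repair this.

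The results have definite limits. They concern straight-line searches in exact arithmetic. They do not cover second order corrections, trust regions, restoration phases, or steps that omit or damp the cross term. Nor do they cover methods that skip updates or relax the quasi-Newton equation, as Powell's damping does. For $n\ge3$, the condition number safeguard of Coleman and Fenyes may cause such skipping.

In the old basis we assume a bound on $B_k$ for general updates, and have verified it for the LHU and PBU only when $n=2$. For the PBU, we have proved failure from the standard start under (P1) or (P2), and failure under any penalty rule from the matrices of Corollary 4.2. We have not proved an analog of Theorem 5.2 for that update.
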